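# A Factorial Lower Bound for Prior-Free Surprisingly Popular Voting in Bounded-Ratio Plackett-Luce Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Surprisingly popular (SP) voting aims to recover a true ranking of $m$ alternatives without knowing the voters' prior. Hosseini, Mandal and Puhan introduced concentric mixtures of Plackett-Luce models with $G$ groups, and sought conditions on the mixture alone under which SP-voting over full rankings identifies the truth. We show how much any such condition can deliver when consecutive strength parameters differ by a factor of at most $r\ge2$.

If SP-voting identifies the truth under every prior, then a voter observes the truth with probability at most $r^{C^G}/m!$, for an absolute constant $C$. Hence, for fixed $G$ and $r$, **every** such mixture needs $\Omega(m!\log m!)$ voters under the uniform prior. For $G\ge2$, $r\ge600$ and large $m$, we construct mixtures that attain this rate and show that the doubly exponential dependence on $G$ is necessary. For fixed $r$, a lower bound of $(m!)^{1-o(1)}$ holds with any number of groups. For fixed $G$ and $r$, it also holds when identification is required only up to $o(\sqrt{m\log m})$ inversions and only for priors exponentially close to uniform.

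## 1 Introduction

When few members of a crowd are well informed, the most common opinion may be wrong. The surprisingly popular algorithm [PSM17] addresses this by comparing the frequency of each answer with the frequency the crowd predicted. Its appeal is that the aggregator need not know the voters' prior, since the predictions correct for it.

Hosseini, Mandal and Puhan [HMP25] study this rule when the answers are the $m!$ rankings of $m$ alternatives. Their voters form $G$ groups that share a central ranking and differ in expertise. They propose the *concentric mixture of Plackett-Luce models* (CMPL) and state identification conditions that involve the mixture parameters but not the prior. For the companion mixture of Mallows models, they state a sample bound of $O(m!\sqrt{m\log(m/\delta)})$, where $\delta$ is the failure probability.

One might hope that a factor $m!$ is needed only for very noisy populations. A Plackett-Luce voter with strengths proportional to $2^{-j}$ observes the exact truth with probability at least $2^{-m}$, so a small fraction of such experts might seem to be enough for a much better bound. This leads to the following question.

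> Is there any CMPL population in which SP-voting is correct whatever the prior and needs far fewer than $m!$ voters? How does the answer depend on the number of groups?

### 1.1 Our Contributions

Our results concern SP-voting over full rankings, in mixtures whose consecutive strengths differ by a factor of at most $r\ge2$.

- **Identification forces the truth to be rare.** If SP-voting is correct under every prior, the true ranking is observed with probability at most $r^{C^G}/m!$. Theorem 1 also covers approximate identification and nearly uniform priors. Theorem 2 gives the bound $(2r^2)^m/m!$ for any number of groups.
- **The dependence on $G$ is doubly exponential.** For $G\ge2$, $r\ge600$ and large $m$, we construct mixtures that are correct under every prior and give the truth probability at least $(r/300)^{2^{G-2}}/m!$ (Theorem 3).
- **The best sample complexity is $\Theta(m!\log m!)$.** For fixed $G\ge2$ and $r\ge600$, this is the optimum, under the uniform prior, over all mixtures that are correct under every prior (Theorem 4). So for fixed $G$ and $r$, no prior-free identification condition can extend the sample bound of [HMP25] to CMPL.

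We also give a counterexample to the two-group CMPL condition in the arXiv version of [HMP25]. All lemma numbers we quote from that paper refer to this version.

### 1.2 Related Work

Prelec, Seung and McCoy [PSM17] prove that prediction-normalized voting is correct if the voters who observe the true answer assign it the highest posterior probability. Hosseini, Mandal, Shah and Shi [HMSS21] restate this criterion for rankings and develop a pairwise variant. Hosseini, Mandal and Puhan [HMP24] treat partial rankings and state a sample bound for two concentric Mallows groups. The closest work is [HMP25], whose model we use. These papers give sufficient conditions, whereas we bound what any prior-free condition can achieve.

It is known that SP needs extra assumptions beyond two states; see Chen, Mueller-Frank and Pai [CMP21]. Our contribution is to quantify those assumptions over the whole bounded-ratio CMPL family.

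For rules that use votes alone, Caragiannis, Procaccia and Shah [CPS13] show that pairwise-majority rules need only logarithmically many Mallows votes at fixed noise. They also study the most frequent ranking [CPS14], which is what SP-voting returns under the uniform prior. Collas and Irurozki [CI21] analyze Borda for concentric Mallows mixtures. Our proofs borrow the Bruhat order [BB05], the Demazure product, and the three-pass idea of stooge sort.

## 2 Model

Let $m\ge3$. We write a ranking as a permutation $\pi\in S_m$, where $\pi(k)$ is the alternative in the $k$-th place **from the bottom**. Products are compositions. Let $\pi[k]=\{\pi(1),\dots,\pi(k)\}$, and let $s_k$ be the transposition of $k$ and $k+1$. Logarithms are natural.

A *strength vector* is a vector $0<x_1\le\dots\le x_m$. In the notation of [HMP25], $x_k\propto\theta_{m+1-k}$. Put $x(A)=\sum_{i\in A}x_i$ and $X_k=x([k])$. The Plackett-Luce distribution and its *cost* are

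$$
\kappa_x(\pi)=\prod_{k=1}^m\frac{x_{\pi(k)}}{x(\pi[k])},\qquad
\ell_x(\pi)=\log\frac{\kappa_x(\mathrm{id})}{\kappa_x(\pi)}=\sum_{k=1}^m\log\frac{x(\pi[k])}{X_k}.\tag{1}
$$

Every term of the sum is nonnegative.

A CMPL model is a mixture $\kappa=\sum_{g=1}^Gp_g\kappa_{x^g}$ with positive weights. Given the truth $\sigma^\star$, voters independently observe $\sigma$ with probability $\kappa(\sigma^{\star-1}\sigma)$. The truth is therefore a most likely vote, and its probability is $\kappa(\mathrm{id})$.

The model has *ratio* $r$ if $x^g_{k+1}\le r\,x^g_k$ for all $g$ and $k$. We always take $r\ge2$. The best and worst strengths may still differ by $r^{m-1}$. In [HMP25], the normalized strength vectors must also be ordered by stochastic dominance. Our lower bounds do not use this constraint, and our construction satisfies it.

Voters share a prior $P$ on the truth. Each reports her observation $\sigma$ and her posterior $\Pr_o(\cdot\mid\sigma)$ on another voter's observation. Let $Q(\tau)=\sum_\rho P(\rho)\kappa(\rho^{-1}\tau)$. Bayes' rule gives $\Pr_o(\sigma\mid\tau)/\Pr_o(\tau\mid\sigma)=Q(\sigma)/Q(\tau)$. With $f$ the population frequency of votes, SP-voting maximizes the *prediction-normalized vote*

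$$
\overline V(\tau)=f(\tau)\sum_\sigma\frac{\Pr_o(\sigma\mid\tau)}{\Pr_o(\tau\mid\sigma)}=\frac{\kappa(\sigma^{\star-1}\tau)}{Q(\tau)}.\tag{2}
$$

With $n$ voters, we use the empirical frequency $\widehat f$ and sum over the rankings that were cast. The rule then returns a cast ranking that maximizes $\widehat f/Q$.

**Definition.** A model is *SP-identifiable* if, for every full-support prior and every truth, the truth is the unique maximizer of $\overline V$.

For an integer $d\ge0$ and $0<\eta<1$, it is *$(d,\eta)$-identifiable* if, for every truth and every prior of the form $(1-\eta)\,\mathrm{Unif}+\eta\,\mathbf 1_\rho$, some maximizer of $\overline V$ is within Kendall-Tau distance $d$ of the truth. Here $\mathbf 1_\rho$ is a point mass.

The first property implies the second for all $d$ and $\eta$. Both families of priors are closed under relabeling, so we take $\sigma^\star=\mathrm{id}$ in proofs.

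## 3 Concentric Mixtures of Plackett-Luce Models

We first give necessary conditions for identification, then a matching construction, and finally the sample complexity bounds. Proofs are in Appendix A.

### 3.1 Necessary Conditions for Identification

**Example.** Take two equally large groups with $\theta_1=(4,2,1)/7$ and $\theta_2=(1,1,1)/3$. In this example only, rankings are written best first. The vote probabilities, multiplied by $420$, are as follows.

| Truth | $abc$ | $acb$ | $bac$ | $bca$ | $cab$ | $cba$ |
|---|---|---|---|---|---|---|
| $abc$ | 115 | 75 | 83 | 47 | 55 | 45 |
| $bac$ | 83 | 47 | 115 | 75 | 45 | 55 |

Let the prior be uniform on these two truths, and let $abc$ be true. Then $\overline V(acb)=75/61>115/99=\overline V(abc)$, and the inequality persists for nearby full-support priors.

The hypothesis of [HMP25, Lemma 3] reads $1\ge1/24$ here, so that lemma is false as stated. The last step of its proof inverts a ratio. The hypothesis of their Lemma 4, for general $G$, never holds: its left side is at most $1$ and its right side is at least $2$. Our main theorem limits every possible repair.

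**Theorem 1.** *There is an absolute constant $C$ such that every $(d,\eta)$-identifiable CMPL model with $G$ groups and ratio $r$ satisfies*

$$
\kappa(\mathrm{id})\le\frac{r^{(d+1)^2C^G}}{\eta\,m!}.
$$

*In particular, an SP-identifiable model has $\kappa(\mathrm{id})\le r^{C^G}/m!$.*

Since $\kappa(\mathrm{id})\ge p_g\kappa_{x^g}(\mathrm{id})$, identification imposes an *upper* bound on the fraction of experts.

To illustrate, fix $G$ and $r$, and suppose that one percent of the voters have strengths $x_k=2^k$. Then $\kappa(\mathrm{id})\ge2^{-m}/100$. By Theorem 1, there are a truth and a prior within total variation distance $(m!)^{-1/2}$ of uniform for which every maximizer of $\overline V$ misorders $\Omega(\sqrt{m\log m})$ pairs. In the same population, a vote orders each pair correctly with probability at least $1/2+1/600$. By Hoeffding's inequality, Copeland's rule recovers the truth from $O(\log(m/\delta))$ votes.

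The truth at which SP-voting fails need not be improbable. Mixing a point mass at $\sigma^\star$ into the prior changes $1/\overline V$ by an increasing affine map. So the same failure occurs under a prior that gives $\sigma^\star$ probability at least $0.99$.

The idea behind Theorem 1 is as follows. By (2), identification under every prior forces $\log(\kappa(\mathrm{id})/\kappa(\cdot))$ to be subadditive on $S_m$. A Plackett-Luce cost behaves differently: certain large rearrangements cost much more than the pieces they are made of. A single group can therefore account for the costs of these rearrangements only within a bounded multiplicative range. With $G$ groups, the range covered is $C^G$.

A shorter argument applies to any number of groups.

**Theorem 2.** *Every $(0,\eta)$-identifiable CMPL model with ratio $r$ satisfies $\kappa(\mathrm{id})\le(2r^2)^m/(\eta\,m!)$.*

### 3.2 A Matching Construction

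**Theorem 3.** *Fix $G\ge2$ and $r\ge600$. For all sufficiently large $m$, there is an SP-identifiable CMPL model with ratio $r$ and $G$ groups, ordered by stochastic dominance, such that*

$$
\kappa(\mathrm{id})\ge\frac{(r/300)^{2^{G-2}}}{m!}\qquad\text{and}\qquad\kappa(\tau)\le\frac{\kappa(\mathrm{id})}2\quad\text{for all }\tau\ne\mathrm{id}.
$$

The model has one expert group, $G-2$ intermediate groups, and one group that votes uniformly at random. Each intermediate group squares the guaranteed advantage of the truth over a uniform guess. Thus the exponent in Theorem 1 must grow exponentially with $G$.

### 3.3 Sample Complexity Bounds

**Theorem 4.** *Fix $r\ge2$, and consider CMPL models with ratio $r$.*

*(a) Under any prior, SP-voting with $n$ voters returns a ranking within distance $d$ of the truth with probability at most $n\,m^d\kappa(\mathrm{id})$. Suppose the model is $(d,\eta)$-identifiable with $\log(1/\eta)=o(m\log m)$. Then success probability $1/2$ requires $n\ge(m!)^{1-o(1)}$ if $d=0$ and $G$ is arbitrary, or if $d=o(\sqrt{m\log m})$ and $G$ is fixed.*

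*(b) There is an absolute constant $C'$ such that, for fixed $G$ and all sufficiently large $m$, the following holds in every SP-identifiable model with $G$ groups. Under the uniform prior, SP-voting returns the truth with probability at least $1/2$ only if*

$$
n\ge\frac{m!\,\log m!}{r^{(C')^G}}.
$$

*(c) In the model of Theorem 3, under the uniform prior, SP-voting returns the truth with probability at least $1-\delta$ whenever*

$$
n\ge\frac{32\,m!\,\log(m!/\delta)}{(r/300)^{2^{G-2}}}.
$$

Part (b) applies to each identifiable model, including the most favorable one. It holds even though the voters report their predictions exactly.

## 4 Discussion and Future Work

For a fixed strength ratio, no CMPL population makes full-ranking SP-voting both correct under every prior and successful with $(m!)^{1-\Omega(1)}$ voters. The obstruction comes from the Plackett-Luce cost. It does not arise for a single Mallows model, whose cost is a multiple of a metric.

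Some dependence on $r$ is necessary. For $G=2$, our construction works for every $m$ and every $r\ge600$, and it gives $\kappa(\mathrm{id})\ge(1+4\,m!/(r-1))^{-1}$. This is a constant when $r$ is of order $m!$.

The constant in Theorem 1 is very large, so that theorem should be read asymptotically. We do not know the best base in $C^G$, or whether $(d+1)^2$ can be replaced by $d+1$. Our bounds do not cover the pairwise and partial variants of [HMSS21, HMP24], or families of priors that exclude those in our definition.

## References

- [BB05] A. Björner and F. Brenti. *Combinatorics of Coxeter Groups.* Springer, 2005.
- [CI21] F. Collas and E. Irurozki. Concentric mixtures of Mallows models for top-$k$ rankings: sampling and identifiability. ICML 2021. arXiv:2010.14260.
- [CMP21] Y.-C. Chen, M. Mueller-Frank and M. M. Pai. The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.
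- [CPS13] I. Caragiannis, A. D. Procaccia and N. Shah. When do noisy votes reveal the truth? EC 2013.
- [CPS14] I. Caragiannis, A. D. Procaccia and N. Shah. Modal ranking: a uniquely robust voting rule. AAAI 2014.
- [HMP24] H. Hosseini, D. Mandal and A. Puhan. The surprising effectiveness of SP voting with partial preferences. NeurIPS 2024. arXiv:2406.00870.
- [HMP25] H. Hosseini, D. Mandal and A. Puhan. Surprisingly popular voting for concentric rank-order models. arXiv:2411.08367, 2024. Conference version in WWW 2025.
- [HMSS21] H. Hosseini, D. Mandal, N. Shah and K. Shi. Surprisingly popular voting recovers rankings, surprisingly! IJCAI 2021. arXiv:2105.09386.
- [JP83] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics* 11, 1983.
- [PSM17] D. Prelec, H. S. Seung and J. McCoy. A solution to the single-question crowd wisdom problem. *Nature* 541, 2017.

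## A Missing Proofs

### A.1 Properties of the Plackett-Luce Cost

We view $S_n$ as the subgroup of $S_m$ that fixes every $i>n$, and write $w_n$ for the reversal of $[n]$. In A.1 and A.2, $n$ is only an index, and all implicit constants are absolute. We use three facts, in which $\le$ on permutations is the Bruhat order.

**(F1)** If $u\le v$, then $\ell_x(u)\le\ell_x(v)$. Indeed, by the tableau criterion [BB05, Ch. 2], the sorted entries of $u[k]$ are at most those of $v[k]$. In particular, $w_n$ maximizes $\ell_x$ on $S_n$.

**(F2)** If $u$ and $v$ are supported on disjoint intervals, then $\ell_x(uv)=\ell_x(u)+\ell_x(v)$. This is immediate from (1).

**(F3)** For any $u,v$, there is $v'\le v$ with $uv'\ge u$ and $uv'\ge v$. This is the Demazure product. Start from $u$, read a reduced word of $v$, and multiply on the right by each letter that increases the length. The letters used form a subword, so $v'\le v$. The lifting property [BB05, Prop. 2.2.7] says that $y\le w$, $ws<w$ and $ys>y$ imply $ys\le w$. By induction, the current product dominates the prefix of $v$ read so far.

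Fix $J=200$. Given an offset $o\ge0$ and a block size $h$ with $o+4Jh\le m$, let $I_j=(o+(j-1)h,\;o+jh]$. Let $\beta_j$ exchange $I_j$ and $I_{j+1}$, preserving the order inside each block. Call $\beta_j$ an *upper swap* if $2J\le j<4J$. The *drop*

$$
\zeta=\beta_{4J-1}\beta_{4J-2}\cdots\beta_{J+1}
$$

moves $I_{4J}$ to just below $I_{J+1}$. It is supported on $(o+Jh,\;o+4Jh]$.

**Lemma 1 (drops are expensive).** *For every strength vector $x$,*

$$
\sum_{j=2J}^{4J-1}\ell_x(\beta_j)\le\frac4{J-2}\,\ell_x(\zeta).\tag{3}
$$

*If $o=0$, then also*

$$
\sum_{3Jh/2\le k<3Jh}k\log\frac{x_{k+1}}{x_k}\le12J\,\ell_x(\zeta).\tag{4}
$$

*Proof.* Put $B_j=x(I_j)$ and $Y_j=X_{o+jh}$. The $B_j$ are nondecreasing. The swap $\beta_j$ changes fewer than $2h$ prefix sums. Each of them is at least $Y_{j-1}$ and grows by at most $B_{j+1}-B_j\le B_{j+1}-B_{j-1}$. So for $j\ge2J$ and $0\le W\le Y_{2J-2}$,

$$
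\ell_x(\beta_j)\le2h\log\frac{Y_{j-2}+B_{j+1}}{Y_{j-2}+B_{j-1}}\le2h\log\frac{W+B_{j+1}}{W+B_{j-1}}.
$$

By telescoping, the left side $\Sigma$ of (3) satisfies

$$
\Sigma\le4h\log\frac{W+B_{4J}}{W+B_{2J-1}}.
$$

For $o+(J+1)h\le k\le o+(2J-1)h$, we have $\zeta[k]=[k-h]\cup I_{4J}$ and $X_k\le X_{k-h}+B_{2J-1}$. Taking $W=X_{k-h}$ shows that the $k$-th term of $\ell_x(\zeta)$ is at least $\Sigma/(4h)$. There are at least $(J-2)h$ such $k$, which proves (3).

Now let $o=0$ and $(J+1)h\le k\le3Jh/2$. Using $X_k\le kx_k$ and the concavity of the logarithm, the $k$-th term is at least

$$
\log\left(1+\frac hk\Big(\frac{x_{3Jh}}{x_k}-1\Big)\right)\ge\frac hk\log\frac{x_{3Jh}}{x_k}\ge\frac2{3J}\log\frac{x_{3Jh}}{x_{3Jh/2}}.
$$

There are at least $(J/2-1)h$ such $k$, so $\ell_x(\zeta)\ge\frac h4\log(x_{3Jh}/x_{3Jh/2})$. The left side of (4) is at most $3Jh$ times this logarithm. ∎

Call a permutation $\alpha$ *slow* if $\alpha^{-1}(i)\le8i$ for all $i$.

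**Lemma 2 (factoring a reversal).** *Let $n=8q\le m$. There are $\alpha,U,\alpha'\in S_n$ with $w_n=\alpha U\alpha'$, where $\alpha$ and $\alpha'$ are slow and*

$$
\ell_x(U)\le\tfrac14\ell_x(w_n)+O(\lambda)
$$

*for every strength vector with $\log(x_{k+1}/x_k)\le\lambda$ for all $k$.*

*Proof.* Let $U$ list the non-multiples of $8$ in $[n]$ in increasing order, followed by the multiples in increasing order. Let $\alpha(8i)=i$ for $i\le q$, and let the other places of $\alpha$ hold $n,n-1,\dots,q+1$ in this order. Then $\alpha U=(n,\dots,q+1,1,\dots,q)$. Let $\alpha'$ reverse $(7q,8q]$. Both $\alpha$ and $\alpha'$ are slow, and $\alpha U\alpha'=w_n$.

Put $\bar x_k=X_k/k$ and $\xi_b=\log(\bar x_{b+1}/\bar x_b)\in[0,\lambda]$. Let $k'=\min(n,8\lceil k/7\rceil)$. We claim that $x(U[k])/k\le\bar x_{k'}$ for all $k\le n$.

- If $k\le7q$, this mean is at most the mean strength of all non-multiples in $[k']$. That is at most $\bar x_{k'}$, because each multiple is strongest in its run of eight.
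- If $7q<k<n$, the entries of $[n]$ outside $U[k]$ are the largest multiples, whose mean strength is at least $\bar x_n$. The case $k=n$ is trivial.

Hence

$$
\ell_x(U)\le\sum_{k\le n}\log\frac{\bar x_{k'}}{\bar x_k}=\sum_{b<n}\xi_b\,\bigl|\{k:k\le b<k'\}\bigr|.
$$

The inequality $k'>b$ forces $k>7b/8-6$. So the count is at most $b/8+7$, which is at most $b/4$ for $b\ge56$. The terms with $b<56$ contribute $O(\lambda)$. Finally,

$$
\ell_x(w_n)\ge\sum_{k\le n}\log\frac{\bar x_n}{\bar x_k}=\sum_{b<n}b\,\xi_b.\qquad∎
$$

**Lemma 3 (small perturbations).** *Let $x$ have ratio $r$, and let $\tau$ have at most $d$ inversions. Then $\ell_x(\pi\tau)\le2\ell_x(\pi)+\frac32d^2\log(2r)$ for every $\pi$.*

*Proof.* Let $\gamma=\log(2r)$, let $t_k$ be the $k$-th term of $\ell_x(\pi)$, and let $t=\max_kt_k$. Since $X_{k+1}\le2rX_k$, we have $t_{k+1}\ge t_k-\gamma$. As $t_m=0$, it follows that

$$
\ell_x(\pi)\ge\sum_{i\ge0}(t-i\gamma)_+\ge\frac{t^2}{2\gamma}.
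$$

The permutation $\tau$ is a product of at most $d$ adjacent transpositions. So $\tau[k]\ne[k]$ for at most $d$ values of $k$, and $\tau[k]\subseteq[\min(m,k+d)]$. For these $k$, the $k$-th term of $\ell_x(\pi\tau)$ is at most $t+d\gamma$. For all other $k$, it equals $t_k$. Therefore

$$
\ell_x(\pi\tau)\le\ell_x(\pi)+dt+d^2\gamma\le\ell_x(\pi)+\frac{t^2}{2\gamma}+\frac32d^2\gamma.\qquad∎
$$

### A.2 Subadditive Minima of Plackett-Luce Costs

**Lemma 4.** *Let $\lambda>0$, and let $x^1,\dots,x^H$ be strength vectors with $\log(x^g_{k+1}/x^g_k)\le\lambda$ for all $g,k$. Let $a_1,\dots,a_H\ge0$ with $\min_ga_g\le\lambda$. Write $\ell_g=\ell_{x^g}$ and $L=\min_g(a_g+\ell_g)$. Suppose that every finite product satisfies*

$$
L(\pi_1\cdots\pi_q)\le2\sum_{i=1}^qL(\pi_i).\tag{5}
$$

*Then $\max L\le2^{O(H)}\lambda$.*

*Proof.* By (F1), $L$ is monotone in the Bruhat order. Also $\ell_g(s_k)\le\lambda$, so $L(s_k)\le2\lambda$. By (5), any permutation with $O(1)$ inversions has $L=O(\lambda)$. We may thus assume $m\ge5J$.

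**Step 0: counting scales.** Let $B\ge1$ and $\nu>0$. Suppose that a finite sequence $y_0,y_1,\ldots\ge0$ satisfies

$$
y_0\le B\nu,\qquad y_{t+1}\le B(y_t+\nu),\qquad y_t\in\bigcup_g\,[a_g,\;B(a_g+\nu)]\ \text{ for all }t.\tag{6}
$$

We claim that $\nu+\max_ty_t\le(B+1)^{2H}\nu$.

Take any $z\in[\nu,\nu+\max_ty_t]$. The first $t$ with $y_t+\nu\ge z$ has $y_t+\nu\le(B+1)z$. So $z$ is within a factor $B+1$ of some $a_g+\nu$. On a logarithmic scale, the range of $z$ is covered by $H$ intervals of length $2\log(B+1)$, which proves the claim.

**Step 1: block swaps are cheap.** Let $T^\star$ be the largest integer with $5J2^{T^\star}\le m$. Take $0\le T\le T^\star$ and an offset $o\ge0$ with $o+4J2^T\le m$. For $0\le t\le T$, write $\beta_{t,j}$ and $\zeta_t$ for the swaps and the drop with offset $o$ and block size $2^t$.

Drops whose levels $t$ have the same parity are supported on disjoint intervals. Let $\omega_0$ and $\omega_1$ be the products of the even-level and odd-level drops. By (F3), (5) and monotonicity, there is a permutation $\pi=\pi_{o,T}$ with

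$$
\pi\ge\omega_0,\qquad\pi\ge\omega_1,\qquad L(\pi)\le2L(\omega_0)+2L(\omega_1).\tag{7}
$$

By (F1) and (F2), every $g$ satisfies

$$
\sum_{t\le T}\ell_g(\zeta_t)\le2\ell_g(\pi).\tag{8}
$$

We now factor $\omega_0$ and $\omega_1$ cheaply. For $t\ge1$,

$$
\beta_{t,j}=\beta_{t-1,2j}\,\beta_{t-1,2j-1}\,\beta_{t-1,2j+1}\,\beta_{t-1,2j}.\tag{9}
$$

In the word defining $\zeta_t$, apply (9) to the letters with $J<j<2J$. The new letters are upper swaps of level $t-1$. Each $\zeta_t$ is now a word of at most $6J$ letters, all supported within the support of $\zeta_t$. Across all the words, each upper swap occurs at most three times. The only other letters are fewer than $J$ adjacent transpositions in $\zeta_0$.

Pad the words to length $6J$ with identities, and multiply together the $i$-th letters of the words of equal parity. This writes each of $\omega_0,\omega_1$ as a product of $6J$ permutations, whose costs are given by (F2). Combining (3), (5), (7) and (8), every $g$ satisfies

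$$
L(\pi)\le4\Big(12Ja_g+J\lambda+3\cdot\frac4{J-2}\cdot2\ell_g(\pi)\Big)\le48Ja_g+4J\lambda+\tfrac12\ell_g(\pi).
$$

If $g$ attains the minimum defining $L(\pi)$, then $\ell_g(\pi)\le L(\pi)$. For that $g$,

$$
a_g\le L(\pi)\le96Ja_g+8J\lambda.\tag{10}
$$

Let $y_T=\max_oL(\pi_{o,T})$. Write $\beta(n,h)$ for the swap of the blocks $(n-h,n]$ and $(n,n+h]$. For $h=2^T$,

$$
L(\beta(n,h))\le y_T\qquad\text{whenever }2Jh\le n\le m-h.\tag{11}
$$

To see this, take $o=n-(4J-1)h$ if that number is nonnegative, and $o=n\bmod h$ otherwise. This offset is admissible, and it makes $\beta(n,h)$ an upper swap of level $T$. By (3), (F1) and (F2), $\ell_g(\beta(n,h))\le\ell_g(\zeta_T)\le\ell_g(\pi_{o,T})$ for every $g$.

Passing from $T$ to $T+1$ multiplies one of $\omega_0,\omega_1$ by $\zeta_{T+1}$. By (9), this drop is a product of fewer than $12J$ swaps of size $2^T$, all covered by (11). So (5) and (7) give $y_{T+1}=O(y_T)$. Also $y_0=O(\lambda)$. Together with (10), this verifies (6) with $\nu=\lambda$. Hence

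$$
\mu:=\lambda+\max_Ty_T\le2^{O(H)}\lambda.
$$

**Step 2: slow permutations are cheap.** Let $n_0=3J2^{T^\star}$. Let $g$ attain the minimum defining $L(\pi_{0,T^\star})$, and put $x=x^g$. Then $a_g\le\mu$, and $\sum_t\ell_x(\zeta_t)\le2\mu$ by (8). Sum (4) over $t\le T^\star$, and bound the terms with $k<3J/2$ by $O(\lambda)$. This gives

$$
R:=\sum_{k\le n_0}\log\frac{x_{n_0}}{x_k}=\sum_{k<n_0}k\log\frac{x_{k+1}}{x_k}=O(\mu).
$$

Let $\alpha\in S_{n_0}$ be slow, let $k\le n_0$, and put $j=\lfloor k/8\rfloor+1\le k$. Since $\alpha[k]\supseteq[j-1]$,

$$
\frac{x(\alpha[k])}{X_k}\le\frac{X_{j-1}+(k-j+1)x_{n_0}}{X_{j-1}+(k-j+1)x_j}\le\frac{x_{n_0}}{x_j}.
$$

Each $j$ arises from at most eight values of $k$. Hence $L(\alpha)\le a_g+8R=O(\mu)$.

**Step 3: all of $S_{n_0}$ is cheap.** Put $D_n=L(w_n)=\max_{S_n}L$. If $n\ge2h$ and $n+h\le m$, then

$$
D_{n+h}\le6D_n+4L(\beta(n,h)).\tag{12}
$$

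Indeed, any ranking in $S_{n+h}$ can be sorted in three passes:

1. Rearrange the places $[n]$ so that none of the $h$ largest entries lies in $(n-h,n]$.
2. Rearrange the places $[n-h]\cup(n,n+h]$ to put those $h$ entries in their correct places.
3. Sort the places $[n]$.

The first and third passes lie in $S_n$, and the second lies in $\beta(n,h)S_n\beta(n,h)$. So (12) follows from (5).

Using (12) eight times with $h=1$ gives $D_{n+8}=O(D_n+\lambda)$. Also $D_8=O(\lambda)$. For $n=8q\le n_0$, Lemma 2, Step 2 and (5) give

$$
D_n\le O(\mu)+2a_g+\tfrac12\ell_g(w_n)\qquad\text{for every }g.
$$

For the $g$ attaining $L(w_n)$, this yields $a_g\le D_n\le4a_g+O(\mu)$. Since $8$ divides $n_0$, the sequence $D_8,D_{16},\dots,D_{n_0}$ satisfies (6) with $\nu=\mu$. Therefore $D_{n_0}\le2^{O(H)}\mu$.

**Step 4: all of $S_m$ is cheap.** Let $h=2^{T^\star}$, so that $m<10Jh$. Choose $n\in(n_0-h,n_0]$ with $n\equiv m\pmod h$. Starting from $n$, fewer than $10J$ applications of (12) reach $m$. By (11), each swap used has $L\le\mu$. Thus $D_m=O(D_{n_0}+\mu)\le2^{O(H)}\lambda$. ∎

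### A.3 Proof of Theorem 1

Let $\tilde\kappa=\eta\kappa+(1-\eta)/m!$. The uniform distribution is a Plackett-Luce distribution, so $\tilde\kappa$ is a mixture of $H=G+1$ groups with ratio $r$. Put $\tilde\ell(\pi)=\log(\tilde\kappa(\mathrm{id})/\tilde\kappa(\pi))$. There are numbers $b_g\ge0$ with

$$
\sum_ge^{-b_g}=1\qquad\text{and}\qquad e^{-\tilde\ell}=\sum_ge^{-b_g-\ell_g}.
$$

So $M=\min_g(b_g+\ell_g)$ satisfies $\tilde\ell\le M\le\tilde\ell+\log H$, and $\min_gb_g\le\log H$.

Fix $\pi$, and take the prior $(1-\eta)\,\mathrm{Unif}+\eta\,\mathbf 1_{\pi^{-1}}$. By (2),

$$
\overline V(\tau)=\kappa(\tau)/\tilde\kappa(\pi\tau).\tag{13}
$$

By hypothesis, some maximizer $\tau_\pi$ has at most $d$ inversions. Both $\kappa$ and $\tilde\kappa$ are maximized at $\mathrm{id}$. So for every $\tau$,

$$
\frac{\tilde\kappa(\tau)}{\tilde\kappa(\pi\tau)}\le\eta\overline V(\tau)+1\le\frac{\eta\,\kappa(\mathrm{id})}{\tilde\kappa(\pi\tau_\pi)}+1\le\frac{2\tilde\kappa(\mathrm{id})}{\tilde\kappa(\pi\tau_\pi)}.
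$$

Let $A=\frac32d^2\log(2r)+\log(2H)$. Taking logarithms and applying Lemma 3 gives

$$
\tilde\ell(\pi\tau)\le\tilde\ell(\tau)+M(\pi\tau_\pi)+\log2\le\tilde\ell(\tau)+2M(\pi)+A.
$$

Iterate this inequality, and set $L=M+A\le\tilde\ell+2A$. For $q\ge2$,

$$
L(\pi_1\cdots\pi_q)\le2\sum_iM(\pi_i)+(q+2)A\le2\sum_iL(\pi_i).
$$

The case $q=1$ of (5) is trivial. So Lemma 4 applies with $a_g=b_g+A$ and $\lambda=2A+\log r=O((d+1)^2G\log r)$.

Some ranking has $\tilde\kappa\le1/m!$, and $\tilde\kappa(\mathrm{id})\ge\eta\,\kappa(\mathrm{id})$. Therefore

$$
\log\bigl(\eta\,m!\,\kappa(\mathrm{id})\bigr)\le\max\tilde\ell\le\max L\le(d+1)^2C^G\log r.
$$

For an SP-identifiable model, take $d=0$ and let $\eta\to1$. ∎

### A.4 Proof of Theorem 2

Define $\tilde\kappa$ as in A.3. We have $\kappa(s_k)\ge\kappa(\mathrm{id})/r$. By (13), the inequality $\overline V(s_k)\le\overline V(\mathrm{id})$ then gives

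$$
\tilde\kappa(\pi s_k)\ge\tilde\kappa(\pi)/r\qquad\text{for all }\pi\text{ and }k.
$$

Take $\pi=s_{m-1}\cdots s_2=(1,m,2,\dots,m-1)$. Then $\tilde\kappa(\pi)\ge r^{-(m-2)}\eta\,\kappa(\mathrm{id})$.

For every strength vector, $\kappa_x(\pi s_1)=\kappa_x(\pi)\,x_1/x_m$. So the groups with $x_m/x_1>2r$ contribute at most $\tilde\kappa(\pi)/(2r)$ to $\tilde\kappa(\pi s_1)$. The remaining groups must contribute at least $\tilde\kappa(\pi)/(2r)$.

By (1), each remaining group gives every ranking probability at most $(2r)^{m-1}/m!$. Hence $\tilde\kappa(\pi)\le(2r)^m/m!$, and $\eta\,m!\,\kappa(\mathrm{id})\le r^{m-2}(2r)^m$. ∎

### A.5 Proof of Theorem 3

Let $q=G-2$ and $b=r/300\ge2$. Put $c_i=b^{1-2^i}$ for $0\le i\le q$. Then $c_0=1$, $c_{i+1}\le c_i/2$ and $c_i^2=b\,c_{i+1}$.

**A one-dimensional profile.** Let $\Lambda=1+\log(G/c_q)$. Set $\gamma_i=(3\Lambda)^{-2i}$ for $i<q$, and $\gamma_q=0$. Define

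$$
\phi(t)=\sum_{i=0}^qc_ie^{-\gamma_it^2}\qquad(t\ge0).
$$

This function is nonincreasing and takes values in $[c_q,2]$. We claim that

$$
\phi(s)\phi(t)\le17b\,\phi(s+t).\tag{14}
$$

Put $E_{-1}=0$, $E_q=\infty$, and $E_i=\sqrt\Lambda\,(3\Lambda)^i$ for $0\le i<q$. Assume $s\le t$ and $t\in[E_{i-1},E_i)$. Each term of $\phi(t)$ with index below $i$ is at most $e^{-\Lambda}$, so these terms sum to at most $c_q$.

If $i=q$, then $\phi(s)\phi(t)\le4c_q\le4\phi(s+t)$. If $i<q$, then

$$
\phi(t)\le c_ie^{-\gamma_it^2}+3c_{i+1}\qquad\text{and}\qquad\gamma_{i+1}(s+t)^2\le4\gamma_{i+1}E_i^2\le1.
$$

There are two cases.

- If $s\ge E_{i-1}$, then $s$ lies in the same interval as $t$. So $\phi(s)\phi(t)\le(2.5c_i)^2=6.25\,b\,c_{i+1}\le6.25e\,b\,\phi(s+t)$.
- If $s<E_{i-1}$, then $\gamma_i((s+t)^2-t^2)\le3\gamma_iE_iE_{i-1}=1$. So $\phi(t)\le3e\,\phi(s+t)$, while $\phi(s)\le2$.

Since $6.25e<17$, this proves (14).

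**Realizing the profile.** Let $u_k=\sum_{j<k}1/j$. For $0\le i\le q$, define the strength vector $x^i_k=1+\gamma_iu_k/\sqrt m$, with cost $\ell_i$. Each of these vectors has ratio $2$. Put

$$
N(\pi)=\Big(\frac1{2\sqrt m}\sum_{j=1}^m(u_{\pi(j)}-u_j)^2\Big)^{1/2}.
$$

The Euclidean norm is invariant under permuting coordinates, so $N(\pi\tau)\le N(\pi)+N(\tau)$. Exchanging the order of summation gives

$$
\sum_{k=1}^m\frac{u(\pi[k])-u([k])}k=\sum_j(u_{\pi(j)}-u_j)(u_{m+1}-u_j)=\frac12\sum_j(u_{\pi(j)}-u_j)^2.
$$

The terms on the left are nonnegative, and $u_m/\sqrt m\to0$. Expanding each logarithm in (1) therefore gives $\ell_i(\pi)=(1+o(1))\gamma_iN(\pi)^2$, uniformly in $\pi$ as $m\to\infty$.

Let $\Phi=\sum_ic_ie^{-\ell_i}$. The difference $e^{-(1+o(1))y}-e^{-y}$ tends to $0$ uniformly in $y\ge0$, and $\phi\ge c_q$. So $\Phi(\pi)=(1+o(1))\phi(N(\pi))$ uniformly. For large $m$, (14) yields

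$$
\Phi(\pi)\Phi(\tau)\le18b\,\Phi(\pi\tau)\qquad\text{for all }\pi,\tau.\tag{15}
$$

When $G=2$ we have $\Phi\equiv1$, and (15) holds for every $m$.

**Adding the experts.** Let $x^\ast_k=r^k$, with cost $\ell_\ast$. Put

$$
\varepsilon=\frac2{r-1},\qquad W=e^{-\ell_\ast}+\varepsilon\Phi,\qquad\kappa=\frac W{\sum_\pi W(\pi)}.
$$

Then $\kappa$ is a CMPL model with $G$ groups and ratio $r$. Each ratio $x_{k+1}/x_k$ decreases along the list $x^\ast,x^0,\dots,x^q$. This likelihood-ratio order implies stochastic dominance of the normalized vectors.

Suppose $j=\max\pi[k]-k\ge1$. The quotient $x(\pi[k])/X_k$ is at least $(r-1)^j$ for $x=x^\ast$, and at most $2^j$ for $x=x^0$. Every $\pi\ne\mathrm{id}$ has such a $k$, so $e^{-\ell_\ast(\pi)}\le\varepsilon e^{-\ell_0(\pi)}$. Consequently,

$$
W\ge\varepsilon\Phi,\qquad W(\mathrm{id})\ge1,\qquad W(\pi)\le2\varepsilon\Phi(\pi)\le\tfrac12\quad\text{for }\pi\ne\mathrm{id}.
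$$

In particular, $\kappa(\pi)\le\kappa(\mathrm{id})/2$ for $\pi\ne\mathrm{id}$.

**Identification.** For $\pi,\tau\ne\mathrm{id}$, inequality (15) gives

$$
W(\pi)W(\tau)\le72\varepsilon b\,W(\pi\tau)\le\tfrac12W(\pi\tau)W(\mathrm{id}).
$$

For a full-support prior, let $Z=\sum_{\rho\ne\mathrm{id}}P(\rho)\kappa(\rho^{-1})/\kappa(\mathrm{id})>0$. By (2), every $\tau\ne\mathrm{id}$ satisfies

$$
1/\overline V(\tau)\ge P(\mathrm{id})+2Z>P(\mathrm{id})+Z=1/\overline V(\mathrm{id}).
$$

So the model is SP-identifiable.

**The probability of the truth.** For a uniformly random $\pi$, the number of $j\le m/4$ with $\pi(j)\ge m/2$ is hypergeometric with mean $(1+o(1))m/8$. It exceeds $m/10$ with probability $1-o(1)$. Each such $j$ has $u_{\pi(j)}-u_j\ge\log2$, so $N(\pi)\to\infty$ in probability. Hence $\sum_\pi\Phi(\pi)=(1+o(1))c_q\,m!$. For large $m$,

$$
m!\,\kappa(\mathrm{id})\ge\frac{m!}{1+2\varepsilon\sum_\pi\Phi(\pi)}=(1-o(1))\,\frac{r-1}4\,b^{2^q-1}\ge b^{2^q}.\qquad∎
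$$

### A.6 Proof of Theorem 4

**(a)** A ranking within distance $d$ of $\mathrm{id}$ is a product of $d$ elements of $\{\mathrm{id},s_1,\dots,s_{m-1}\}$. So there are at most $m^d$ such rankings, each with probability at most $\kappa(\mathrm{id})$. The rule returns a ranking that was cast, and a union bound gives the first claim. The two consequences follow from Theorems 2 and 1, respectively.

**(b)** Under the uniform prior, $Q$ is constant, so the rule returns a most frequent vote. Let $N=m!$ and $K=r^{C^G}$. By Theorem 1, every ranking has probability at most $K/N$. Suppose that

$$
n\le\frac{N\log N}{20K\log(16K)}.
$$

If $n<N/(4K)$, part (a) bounds the success probability by $1/4$. Otherwise let $j=\lceil4Kn/N\rceil\le8Kn/N$. By Markov's inequality, the truth receives $j$ or more votes with probability at most $1/4$.

Rankings of probability at least $1/(2N)$ carry at least half of the mass, so there are at least $N/(2K)$ of them. For large $m$, such a ranking, of probability $p$, receives exactly $j$ votes with probability at least

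$$
(np/j)^je^{-2np}\ge(16K)^{-8Kn/N}e^{-2Kn/N}\ge N^{-1/2}.
$$

Multinomial counts are negatively associated [JP83]. So the probability that several counts are all below $j$ is at most the product of the individual probabilities. The probability that no wrong ranking receives $j$ or more votes is therefore at most

$$
\exp\bigl(-(N/(2K)-1)N^{-1/2}\bigr)=o(1).
$$

The success probability is at most $1/4+o(1)$. Finally, $20K\log(16K)\le r^{(C')^G}$ for a suitable absolute constant $C'$.

**(c)** The count of the truth has mean $n\kappa(\mathrm{id})$, and every other count has mean at most half of this. By the Chernoff bounds, each count falls on the wrong side of $\frac34n\kappa(\mathrm{id})$ with probability at most $e^{-n\kappa(\mathrm{id})/32}$. A union bound over the $m!$ rankings, together with Theorem 3, completes the proof. ∎
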